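# The Leading Bits of Uniform Reliability for Connected Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amarilli and Kimelfeld proved that the reliability of a non-hierarchical self-join-free conjunctive query is #P-hard to compute, even when each relation gives all its facts one fixed probability in $(0,1)$. We ask how few leading bits of the answer already carry this hardness, for connected queries of this kind. If every pair of variables that violates the hierarchy condition touches all atoms, then $b$ bits can be computed in time $2^{\mathrm{poly}(b)}\mathrm{poly}(n)$ on $n$ facts. Otherwise, the answer depends on a parameter $d\ge3$ of the query, its *depth*, through the inverse Ackermann functions $\alpha_2=\log$, $\alpha_3=\log^*$, and so on. We can compute $\Omega(\alpha_d(n))$ bits in polynomial time, while $O(\alpha_{d-1}(n))$ bits are #P-hard under Turing reductions.

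For this second class of queries, we prove the matching hardness of $O(\alpha_d(n))$ bits in two situations. It holds for all probabilities when no two variables have strictly nested sets of atoms, and it holds for suitable probabilities for every query of the class.

## 1. Introduction

In a tuple-independent probabilistic database, each fact is kept independently with a given probability, and the *reliability* of a Boolean query is the probability that it holds on the kept facts. For conjunctive queries (CQs) without self-joins, Dalvi and Suciu [DS07] showed that reliability is tractable if the query is hierarchical and #P-hard if it is not. Amarilli and Kimelfeld [AK22] strengthened the lower bound by restricting the input. Hardness persists when all probabilities are $\frac12$, which is the case of *uniform reliability*, and more generally when each relation has one fixed probability in $(0,1)$.

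In this paper, we study how far their lower bound can be strengthened by also restricting the output. A user may only want to know whether the reliability exceeds $0.999$. Approximation algorithms do not settle this, since the true value can be very close to the threshold. We therefore consider the problem of comparing the reliability with a threshold of $b$ bits. Padding the instances of [AK22] gives hardness for $b=n^{\varepsilon}$, where $n$ is the number of facts.

We show that far fewer bits can suffice, and that their number depends on the shape of the query. Consider the queries

$$Q_k \;\text{:-}\; \mathsf R(z_0),\ \mathsf S_1(z_0,z_1),\ \dots,\ \mathsf S_k(z_{k-1},z_k),\ \mathsf T(z_k).$$

All of them are #P-hard by [AK22]. For $Q_1$, thresholds of $(\log n)^{\varepsilon}$ bits are tractable for some $\varepsilon>0$. For $Q_2$, the problem passes from polynomial time to #P-hardness at $\Theta(\log^* n)$ bits. For $Q_k$ with $k\geq2$, it does so at $\Theta(\alpha_{k+1}(n))$ bits. These statements hold for every choice of relation probabilities in $(0,1)$, including $\frac12$. They follow from a classification of all connected CQs without self-joins (Theorem 3.3), whose bounds match for these queries and are one Ackermann level apart for some others.

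The main difficulty is that the reduction cannot choose any probability. We overcome it with a construction for $Q_1$ (Theorem 6.3). Whatever the three relation probabilities are, we can tune the probability that $Q_1$ fails to $N$ significant bits while keeping it above $2^{-\mathrm{polylog}\,N}$.

**Related work.** The hardness results of Kenig and Suciu [KS21] and of Amarilli [Ama23] cover further queries with restricted probabilities, but concern the exact value. The closest work on thresholds is by Akmal and Williams [AW21]. They decide in linear time whether a CNF of constant width is satisfied by at least a given constant fraction of the assignments. Applied to the negated lineage of a CQ, this gives any constant number of bits of uniform reliability. They obtain hardness by allowing one clause of unbounded width, which the lineage of a fixed CQ cannot have. Tantau [Tan22] explained their tractability result through gaps in the set of satisfaction probabilities. Our Proposition 4.2 adapts the approach of these two papers, with an analysis in terms of the depth of the query. To our knowledge, neither the lower bounds nor the classification below have been published before.

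We borrow three further ideas. Proposition 4.3 follows the construction of decision diagrams for inversion-free queries by Jha and Suciu [JS13]. Binary search with precise gadgets was used by Goldberg and Jerrum [GJ14] to recover a partition function from a sign oracle. Lemma 7.2 is derandomized rounding in the style of Raghavan [Rag88]. Our construction for $Q_1$ serves a purpose similar to the chain formulas of Chakraborty et al. [CFMV15], which encode weights in unweighted formulas but are not lineages of a fixed CQ.

**Organization.** Section 2 fixes notation, and Section 3 states the results. The algorithms are in Section 4, and the lower bounds for all probabilities are in Sections 5–7. Section 8 treats special probabilities, and Section 9 concludes.

## 2. Preliminaries

**Conjunctive queries.** All CQs are Boolean and self-join-free, and may contain constants. A *match* of $Q$ in an instance $I$ is an assignment of the variables that sends every atom to a fact of $I$. Two matches are *disjoint* if they use no common fact. We write $\mathrm{atoms}(x)$ for the set of atoms containing the variable $x$. Two variables form a *crossing pair* if their sets of atoms intersect and neither contains the other. A CQ is *hierarchical* if it has no crossing pair. It is *connected* if every atom has a variable and the atoms cannot be split into two nonempty sets without a common variable.

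**Reliability.** Throughout, $\varphi$ is a fixed map from the relation symbols of $Q$ to rationals in $(0,1)$. We write $\Pr(Q,I)$ for the probability that $Q$ holds when each fact of $I$ over a relation $U$ is kept independently with probability $\varphi(U)$. Hidden constants may depend on $Q$ and $\varphi$. Hardness is under polynomial-time Turing reductions. We use two known results.

**Theorem 2.1** ([DS07]; [AK22, Theorem 3.5]). *Computing $\Pr(Q,I)$ from $I$ takes polynomial time if $Q$ is hierarchical, and is #P-hard otherwise.*

**Lemma 2.2** ([AK22, Lemma 4.2 and its proof]). *Let $x,y$ be a crossing pair of $Q$, and let $\pi$ be the product of $\varphi(U)$ over the atoms containing neither variable. There are probabilities $\varphi_1$ in $(0,1)$ for $Q_1$, and a polynomial-time map $J\mapsto J^Q$ on instances, such that $\Pr(Q,J^Q)=\pi\Pr(Q_1,J)$. Every fact of $J^Q$ is the image of an atom of $Q$ under an assignment.*

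**Weights.** The *failure probability* of $I$ is $f(I)=1-\Pr(Q,I)>0$, and its *weight* is $g(I)=-\ln f(I)$. For $Q_1$ we write $f_1$ and $g_1$.

The *disjoint union* $I\sqcup I'$ is formed by tagging each value with the instance it comes from, at all positions where the corresponding atom has a variable. If $Q$ is connected, every match lies on one side, so $g(I\sqcup I')=g(I)+g(I')$.

Multiplying a reliability by $p\in(0,1)$ turns the weight $u\ge0$ into $\Lambda_p(u)=-\ln(1-p+pe^{-u})$. This function satisfies

$$0\le\Lambda_p(u)\le-\ln(1-p),\qquad pe^{-u}\le\Lambda_p'(u)\le\min\Big\{1,\frac{pe^{-u}}{1-p}\Big\}.\tag{2.1}$$

**Ackermann functions.** We write $h^{(t)}$ for the $t$-th iterate of $h$, and $\log$ for the binary logarithm. Let $A_1(t)=2t$ and $A_{k+1}(t)=A_k^{(t)}(1)$. These functions are increasing, and $A_{k+1}(t)\ge A_k(t)\ge2t$. Let $\alpha_k(n)$ be the least $t\ge1$ with $A_k(t)\ge n$. For $n\geq 2$ we have $\alpha_2(n)=\lceil\log n\rceil$ and $\alpha_3(n)=\log^*n$.

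## 3. Problem Statement and Main Result

**Definition 3.1.** The input of the problem $\mathsf{THR}(Q,\varphi)$ is an instance $I$ with $n$ facts, an integer $b\ge1$, and a rational $\theta\in[0,1)$ with denominator at most $2^b$. The task is to decide whether $\Pr(Q,I)>\theta$. The problem *with $\beta(n)$ bits* is its restriction to inputs with $b\le\beta(n)$.

With $b$ such comparisons, binary search computes the reliability rounded up to $b$ bits. Our classification uses two properties of the query.

**Definition 3.2.** A CQ is *shielded* if it has a crossing pair $x,y$ and an atom containing neither $x$ nor $y$. A *chain* is a sequence of variables $x_1,\dots,x_k$ such that, for each $i\ge2$, the set $\mathrm{atoms}(x_i)$ intersects $\bigcup_{j<i}\mathrm{atoms}(x_j)$ but is not contained in it. The *depth* of the CQ is the maximum length of a chain.

**Theorem 3.3.** *Let $Q$ be a connected non-hierarchical CQ without self-joins, let $d$ be its depth, and let $\varphi$ take rational values in $(0,1)$.*

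1. *If $Q$ is not shielded, then $\mathsf{THR}(Q,\varphi)$ is solvable in time $2^{\mathrm{poly}(b)}\mathrm{poly}(n)$.*
2. *If $Q$ is shielded, then $d\ge3$ and $\mathsf{THR}(Q,\varphi)$ is solvable in time $A_d(O(b))\,\mathrm{poly}(n)$. In particular, it takes polynomial time with $c\,\alpha_d(n)$ bits, for some $c>0$.*
3. *If $Q$ is shielded, then $\mathsf{THR}(Q,\varphi)$ is #P-hard with $O(\alpha_{d-1}(n))$ bits.*
4. *If $Q$ is shielded and some chain of length $d$ starts with a crossing pair, then $\mathsf{THR}(Q,\varphi)$ is #P-hard with $O(\alpha_d(n))$ bits.*

*Both lower bounds hold already for the thresholds $\theta=1-2^{-b}$.*

**Example 3.4.** If no two variables have strictly nested sets of atoms, then every chain of length at least two starts with a crossing pair. For shielded queries with this property, items 2 and 4 match up to a constant factor in the number of bits. Examples are $Q_k$ for $k\ge2$, of depth $k+1$, and the cycle of $k\ge4$ binary atoms, of depth $k-1$. The triangle and $Q_1$ are not shielded.

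For the other shielded queries, we show that item 2 cannot be improved for all $\varphi$ at once.

**Theorem 3.5.** *For every connected shielded CQ $Q$ without self-joins, of depth $d$, there is a $\varphi$ such that $\mathsf{THR}(Q,\varphi)$ is #P-hard with $O(\alpha_d(n))$ bits. If $Q$ has exactly $d$ atoms, we can take $\varphi\equiv\frac12$.*

The last statement applies to the path of $d\ge4$ binary atoms.

## 4. Computing the Leading Bits

We start with an observation on depth.

**Lemma 4.1.** *Let $Q$ be connected. If some atom contains no variable of a chain, then the chain can be extended. Consequently, after substituting constants for all variables of one atom, each remaining connected component has smaller depth than $Q$.*

*Proof.* By connectivity, some variable occurs both in an atom covered by the chain and in an uncovered atom. This variable extends the chain. A chain of a remaining component is a chain of $Q$ that does not cover the substituted atom, so it is not a longest one. ∎

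A crossing pair is a chain, so connected shielded queries have depth at least three.

For both algorithms, let $m$ be the number of atoms, let $D$ be a common denominator of $\varphi$, and let $\mu=\prod_U\varphi(U)$. Fix an integer $c$ with $(1-\mu)^c\le1/(4D)$. Then $Q$, or any subquery of it with substituted constants, fails with probability at most $(4D)^{-s}$ if it has $cs$ disjoint matches.

**Proposition 4.2.** *If $Q$ is connected of depth $d$, then $\mathsf{THR}(Q,\varphi)$ is solvable in time $2^{O(s)}\mathrm{poly}(n)$ for some $s\le A_d(O(b))$.*

*Proof.* We maintain a monotone Boolean formula that is equivalent to $Q$ on the subinstances of $I$. Its leaves are truth values, facts, and connected CQs, which we call *tasks*. We also maintain a counter $s$ that is at least $b$ and at least the number of leaves. Initially, the formula is the single task $Q$, and $s=b$.

For each task we greedily compute a maximal family of disjoint matches. If the family of some task $Q'$ has fewer than $cs$ members, we *expand* $Q'$ as follows. The family uses fewer than $mcs$ facts, and every match of $Q'$ uses one of them. So $Q'$ is equivalent to the disjunction, over these facts $F$, of the query obtained by unifying the appropriate atom with $F$. Each disjunct is a conjunction of at most $m$ ground atoms and connected components. Ground atoms outside $I$ are replaced by false. The components become new tasks, and have smaller depth than $Q'$ by Lemma 4.1. We then multiply $s$ by $C=1+m^2c$.

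When no task can be expanded, let $\Phi$ be the formula with all tasks set to true. Then

$$0\le\Pr(\Phi)-\Pr(Q,I)\le s(4D)^{-s}<(2D)^{-s}.$$

The number $\Pr(\Phi)$ is a multiple of $D^{-s}$. If it exceeds $\theta$, it therefore does so by at least $(2D)^{-s}$. Hence $\Pr(Q,I)>\theta$ if and only if $\Pr(\Phi)>\theta$, which we test by enumerating at most $2^s$ assignments.

It remains to bound $s$. We claim that a run of expansions of tasks of depth at most $k$, started with counter $s$, keeps the counter at most $A_{k+1}(c_ks)$ for a constant $c_k$. This is trivial for $k=0$. For $k\ge1$, the run creates no task of depth $k$, so it expands at most $s$ of them. These expansions split it into at most $s+1$ runs of depth at most $k-1$. The counter is thus bounded by $s+1$ iterations of

$$u\mapsto A_k(c_{k-1}Cu)\le A_k^{(a)}(u),$$

where $a$ is a constant. Since $s\le A_{k+1}(s)$, the result is at most $A_{k+1}(s+a(s+1))$, proving the claim. After the first expansion, all tasks have depth at most $d-1$. The counter therefore never exceeds $A_d(c_{d-1}Cb)$. ∎

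For $d\ge3$ we have $A_d(t+1)\ge2^{A_d(t)}$, so item 2 of Theorem 3.3 follows. The next proposition is item 1.

**Proposition 4.3.** *If $Q$ is connected and not shielded, then $\mathsf{THR}(Q,\varphi)$ is solvable in time $2^{\mathrm{poly}(b)}\mathrm{poly}(n)$.*

*Proof.* Delete the facts that are in no match, and compute a maximal family of disjoint matches. If it has at least $cb$ members, then $f(I)<2^{-b}\le1-\theta$ and we accept. Otherwise, its facts contain a set $K$ of $O(b)$ constants, and every match sends all variables of some atom into $K$. As $Q$ is not shielded, no match sends both variables of a crossing pair outside $K$. We now compute $\Pr(Q,I)$ exactly.

Order the variables by nonincreasing $|\mathrm{atoms}(v)|$. The *address* of a fact lists, in this order, the pairs (variable, value) of its atom whose value is outside $K$.

Suppose that a match $h$ has $h(v)\notin K$, and that two atoms contain $v$. Let $v'$ be an earlier variable that occurs in one of them and has $h(v')\notin K$. Since $v,v'$ do not cross, we have $\mathrm{atoms}(v')\supseteq\mathrm{atoms}(v)$, so $v'$ occurs in both. The addresses of the two image facts therefore agree up to and including the pair $(v,h(v))$.

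Sort the facts as $F_1,F_2,\dots$ lexicographically by address, and cut the list after $F_i$. Suppose that a match sends two atoms with a common variable $v$ to opposite sides of the cut. Facts with a given address prefix are consecutive, so the value of $v$ lies in $K$ or occurs in $F_i$. Let $K_i$ be the set of these $O(b)$ values.

Now fix which of $F_1,\dots,F_i$ are kept. Consider the pairs $(X,\eta)$, where $X$ is a set of atoms and $\eta$ maps the variables shared by $X$ and its complement into $K_i$. The residual Boolean function of the later facts is determined by the set of pairs for which $\eta$ extends to a match of $X$ in the kept facts. There are $\mathrm{poly}(b)$ pairs, and hence $2^{\mathrm{poly}(b)}$ residual functions. Each is represented canonically by the polynomially many minimal terms of its monotone DNF. We process the facts in order and maintain the probability of each residual function. ∎

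## 5. Reducing from $Q_1$ with a Ladder

The lower bounds are proved in two steps. In this section, we show that hardness follows from sequences of instances of small weight that climb in very small steps. In Sections 6 and 7, we construct such sequences. All queries are connected from now on.

**Definition 5.1.** A *ladder* is a sequence of instances $I_0,\dots,I_T$, called *rungs*, with $g(I_T)>g(I_0)$. Its *span* is $g(I_T)-g(I_0)$, its *mesh* is $\max_t\big(g(I_{t+1})-g(I_t)\big)$, and its *cost* is $\max_tg(I_t)$.

A family of ladders indexed by $N$ is *explicit* if $T$, in binary, and any requested rung can be computed in time $\mathrm{poly}(N)$. We say that $Q$ *has ladders of cost $\kappa(N)$* if there is an explicit family with span at least $1$, mesh at most $e^{-N}$, and cost at most $\kappa(N)$.

A ladder may be exponentially long, and it may make large downward steps. We do not require that its weights be efficiently computable. We use two operations on ladders.

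- *Repetition.* Take the disjoint union of $r$ copies of a ladder, and advance the copies one after another. This multiplies the span by $r$ and the cost by at most $r$, and preserves the mesh.
- *Composition.* Let $\mathcal L_1,\dots,\mathcal L_r$ be ladders such that the mesh of each $\mathcal L_i$ is at most the span of $\mathcal L_{i+1}$. List the disjoint unions of one rung from each, in lexicographic order. Spans and costs add up. When $\mathcal L_i$ advances for some $i<r$, all later ladders are reset, so the weight does not increase. The mesh is thus that of $\mathcal L_r$.

Both operations preserve explicitness when $r$ is polynomial. They give our first ladders.

**Lemma 5.2.** *Fix rationals $p,q\in(0,1)$. Suppose that for $j\ge1$ we can compute, in time $\mathrm{poly}(j)$, an instance $\Sigma_j$ with $f(\Sigma_j)=1-p+pq^j$. Then $Q$ has ladders of cost $O(N)$. The failure probabilities of their rungs are computable in polynomial time, and any two rungs differ in weight by $O(1)$.*

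*Proof.* The ladder $(\Sigma_j,\Sigma_{j+1})$ has span and mesh $\Delta_j=\Theta(q^j)$, and cost $O(1)$. Choose a constant $r$ with $r\Delta_1\ge1$ and $r\Delta_{j+1}\ge\Delta_j$ for all $j$. Repeat each of these ladders $r$ times, and compose the results for $j=1,\dots,O(N)$. Weights differ by at most $r\sum_j\Delta_j=O(1)$, and each failure probability is a product of values $f(\Sigma_j)$. ∎

For $Q_1$, the lemma applies to the stars with one $\mathsf R$-fact and $j$ neighbors. We call the resulting ladders and their repetitions *star ladders*.

**Proposition 5.3.** *Suppose that $Q$ is shielded and has ladders of cost $\kappa(N)$, where $\kappa\ge1$ is nondecreasing. Then $\mathsf{THR}(Q,\varphi)$ is #P-hard with $O(\kappa(n))$ bits, already for $\theta=1-2^{-b}$.*

*Proof.* For this threshold, the oracle tells us whether $g(I)>b\ln2$. We use it as a balance. We first bring an unknown instance to the tipping point, and then replace it by known instances.

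Apply Lemma 2.2 to a crossing pair witnessing that $Q$ is shielded, so that $\pi<1$. Then $g(J^Q)=\Lambda_\pi(g_1(J))=O(1)$ for every $J$. We reduce from computing $f_1(J)$, which is #P-hard by Theorem 2.1.

Let $D$ be a common denominator of $\varphi_1$. Then $f_1(J)$ is a positive multiple of $D^{-|J|}$. Choose an integer $L=O(|J|+1)$ with $L\ge|J|\ln D+2$, so that $g_1(J)\le L-2$. Take a star ladder $S_0,\dots,S_{T'}$ with span at least $L$, mesh at most $e^{-L}$, and cost $O(L^2)$. Let $u=g_1(J\sqcup S_0)$, and let $E=O(L^2)$ bound both $u$ and that cost. Choose $N=O(L^2)$ with $e^{-N}\le\pi e^{-E-L}$, and let $I_0,\dots,I_T$ be the ladder of $Q$ for $N$.

Using the oracle, find the least $b\ge1$ with $g(I_0)+\Lambda_\pi(u)\le b\ln2$. Then $b=O(\kappa(N))$. Since the span exceeds $\ln2$, we have $g(I_T)+\Lambda_\pi(u)>b\ln2$. Binary search on the instances $I_t\sqcup(J\sqcup S_0)^Q$ finds an index $t$ with answer "no" at $t$ and "yes" at $t+1$; this does not need monotonicity. Thus

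$$\Lambda_\pi(u)\le b\ln2-g(I_t)<\Lambda_\pi(u)+e^{-N}.$$

Now query the instances $I_t\sqcup S_j^Q$. The answer "yes" implies $g_1(S_j)>u$. By (2.1) and the choice of $N$, the answer "no" implies $g_1(S_j)<u+e^{-L}$. Hence $S_0$ gives "no" and $S_{T'}$ gives "yes". A second binary search finds $j$ with "no" at $j$ and "yes" at $j+1$, so that $|g_1(S_j)-u|<e^{-L}$. It follows that

$$\left|\frac{f_1(S_j)}{f_1(S_0)}-f_1(J)\right|<2e^{-L}<\tfrac12D^{-|J|}.$$

We compute the quotient by Lemma 5.2 and round it to obtain $f_1(J)$.

Finally, we pad every queried instance with $N$ facts of one relation on fresh constants. These are in no match, and they ensure $n\ge N$, so that $b=O(\kappa(n))$. ∎

## 6. Lifting Ladders Along a Chain

Fix a longest chain $x_1,\dots,x_d$ of $Q$, where $d\ge3$. It covers all atoms by Lemma 4.1. The $i$-th *block* is the nonempty set of atoms that contain $x_i$ but none of $x_1,\dots,x_{i-1}$. Let $p_i\in(0,1)$ be the product of the probabilities of its relations.

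Let $Q^{[k]}$ consist of the first $k$ blocks, with every variable other than $x_1,\dots,x_k$ replaced by a fixed constant $\star$. This query is connected. All instances that we build for it consist of images of its atoms. On such instances, $Q^{[d]}$ and $Q$ are equivalent, so it suffices to construct ladders for $Q^{[d]}$.

The *lift* of an instance of $Q^{[k]}$ is obtained by adding the atoms of block $k+1$, with all their variables replaced by $\star$. The new facts are alone in their relations and force $x_{k+1}=\star$. So $Q^{[k+1]}$ holds exactly when they are all kept and $Q^{[k]}$ holds. Lifting therefore turns a weight $u$ into $\Lambda_{p_{k+1}}(u)$. In particular, lifting every rung of a ladder gives a ladder of constant cost.

**Lemma 6.1.** *The query $Q^{[3]}$ has ladders of cost $O(\alpha_2(N))$.*

*Proof.* The lift of $j$ disjoint matches of $Q^{[1]}$ has failure probability $1-p_2+p_2(1-p_1)^j$, so Lemma 5.2 applies to $Q^{[2]}$. For a large integer $B$, take its ladder with parameter $\lfloor B/c\rfloor$, where the constant $c$ makes the cost at most $B$. Add the same number of copies of $\Sigma_1$ to every rung, so that all weights become $B\pm O(1)$.

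By (2.1), the lift of this ladder has span $\Omega(e^{-B})$, mesh $O(e^{-B-B/c})$, and cost $O(1)$. For $B$ at least a constant $B_0$, its mesh is thus at most the span of the lifted ladder for $\lceil B+B/(2c)\rceil$. Starting at $B_0$, we compose $O(\alpha_2(N))$ of these ladders to reach mesh $e^{-N}$. A constant number of repetitions makes the span at least $1$. ∎

**Lemma 6.2.** *Let $k<d$, $j\ge2$ and $a\geq1$ be fixed. If $Q^{[k]}$ has ladders of cost $O(\alpha_j(N)^a)$, then $Q^{[k+1]}$ has ladders of cost $O(\alpha_{j+1}(N))$.*

*Proof.* Let $\mathcal M(N)$ be the lift of the given ladder for $N$. By (2.1), it has cost $O(1)$, mesh at most $e^{-N}$, and span at least $e^{-h(N)}$, where $h(N)=\lceil c\,\alpha_j(N)^a\rceil$ for a constant $c$. Since $\alpha_j\le\alpha_2$, there is a constant $N^*$ such that $h(N)<N$ and $h(h(N))\le\alpha_j(N)$ for all $N>N^*$.

Set $N_0=N$ and $N_{i+1}=h(N_i)$, stopping at the first $N_r\le N^*$. Iterating $\alpha_j$ takes $N$ to $1$ within $\alpha_{j+1}(N)$ steps, so $r\le2\alpha_{j+1}(N)$. The mesh of $\mathcal M(N_{i+1})$ is at most the span of $\mathcal M(N_i)$, so we can compose $\mathcal M(N_r),\dots,\mathcal M(N_0)$. The result has cost $O(r+1)$, mesh at most $e^{-N}$, and span at least $e^{-h(N^*)}$. We finish with a constant number of repetitions. ∎

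These two lemmas give $Q$ ladders of cost $O(\alpha_{d-1}(N))$. With Proposition 5.3, this proves item 3 of Theorem 3.3. To gain the last level, we need the following result, proved in the next section.

**Theorem 6.3.** *For all rational relation probabilities in $(0,1)$, the query $Q_1$ has ladders of cost $O(\alpha_2(N)^{18})$.*

If $x_1,x_2$ is a crossing pair, then Lemma 2.2 applies to $Q^{[2]}$ with $\pi=1$, and transfers these ladders to $Q^{[2]}$ with unchanged weights. After $d-2$ applications of Lemma 6.2, the query $Q$ has ladders of cost $O(\alpha_d(N))$. Item 4 then follows from Proposition 5.3.

## 7. Showing that $Q_1$ Has Cheap Ladders

Let $\rho,\sigma,\tau$ be the probabilities of $\mathsf R,\mathsf S_1,\mathsf T$. We view an instance as a bipartite graph $G$, whose *hubs* carry the $\mathsf R$-facts and whose *leaves* carry the $\mathsf T$-facts. A leaf may have several neighbors. Let $H$ be the set of hubs, and put $\lambda=\rho/(1-\rho)$ and $w(j)=1-\tau+\tau(1-\sigma)^j$. Conditioning on the set $Y$ of kept hubs gives $f_1(G)=(1-\rho)^{|H|}Z$, where

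$$Z=\sum_{Y\subseteq H}\lambda^{|Y|}W(Y),\qquad W(Y)=\prod_{\text{leaves }v}w\big(|Y\cap\mathrm{Nb}(v)|\big).\tag{7.1}$$

Since $Z\ge1$, the weight of $G$ is $O(|H|)$, however many leaves there are.

Our plan is to store one digit of $Z$ in each of many $k$-element sets of hubs. We change a digit by an alternating sum of leaves, which has no effect on smaller sets. Doing this separately for each digit would take about $2^k$ leaves per digit, which would push the digits to positions of too little significance. We avoid this loss by choosing the digits so that the alternating sums mostly cancel.

**Choosing the parameters.** The effect of one alternating sum will be the factor

$$\Gamma_k=\prod_{j=0}^kw(j)^{(-1)^{k-j}\binom kj}.$$

We need it to differ from $1$. This plays the role that the disequality of [AK22, Lemma 7.2] plays for gadgets with two endpoints.

**Lemma 7.1.** *For every $k_0\ge1$ there is a $k\in[k_0,2k_0]$ with $\Gamma_k\ne1$.*

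*Proof.* For real $t$, let $\psi(t)=\ln w(t)$ and $v(t)=\tau(1-\sigma)^t/w(t)$. With $c=\ln(1-\sigma)\neq0$, we have $\psi'=cv$ and $v'=cv(1-v)$. By induction, the $k_0$-th derivative of $\psi$ is a polynomial in $v$ of degree exactly $k_0$. As $v$ is strictly monotone, this derivative has at most $k_0$ real zeros.

Now $\ln\Gamma_k$ is the $k$-th finite difference of $\psi$ at $0$. If it vanished for all $k\in[k_0,2k_0]$, Newton's formula would make $\psi$ agree with a polynomial of degree less than $k_0$ at $0,1,\dots,2k_0$. By Rolle's theorem, the $k_0$-th derivative would have $k_0+1$ zeros. ∎

Let $B$ be a sufficiently large integer, and let $L=\log B$. Take $k$ from Lemma 7.1 with $k_0=\lfloor L/(8\log L)\rfloor$, and write $\Gamma=\Gamma_k$. Let $\ell$ be the largest integer with $k^5\ell^{2k}\le B$, and put $m=\ell^2$ and $M=m^k$. Then

$$\frac{L}{10\log L}\le k\le L,\qquad k\le\ell\le L^5,\qquad k^5M\le B\le8k^5M.\tag{7.2}$$

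Indeed, $k^{2k+5}\le2^{L/2}L^5\le B$ gives $\ell\ge k$, and $\ell^{2k}\le2^L$ gives $\ell\le L^5$. The last inequality follows from the maximality of $\ell$ and $(1+1/\ell)^{2k}\le e^2$.

The hubs are $H=\{1,\dots,k\}\times\{0,\dots,m-1\}$, so $|H|\le L^{11}$. For $0\le a<M$, write $a=\sum_ia_im^{i-1}$ in base $m$, and let $U_a=\{(i,a_i):1\le i\le k\}$. A *pattern* is a subset $X$ of some $U_a$. There are $(m+1)^k\le3M$ patterns. For each, let

$$j(X)=k-|X|,\qquad[X]=\{a:X\subseteq U_a\},$$

so that $[X]$ has $\ell^{2j(X)}$ elements. A vector $s\in\{-1,1\}^M$ is *balanced* if

$$\Big|\sum_{a\in[X]}s_a\Big|\le k^2\ell^{j(X)}\quad\text{for every pattern }X.$$

**Writing numbers with balanced digits.** We use a standard rounding argument.

**Lemma 7.2.** *Consider independent random variables with explicitly given finite rational distributions, and $r$ sums. In each sum, the terms are rational functions of distinct variables, given by tables, with mean zero and absolute value at most $2$. Suppose that the $i$-th sum has at most $t_i^2$ terms, where $t_i\ge1$ is an integer. In polynomial time we can find an outcome where, for every $i$, the $i$-th sum has absolute value at most $t_i(4\ln(2r)+1)$.*

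*Proof.* For each sum and each sign, form the product of $1\pm y/(4t_i)$ over its terms $y$. These $2r$ positive products each have expectation $1$. Fix the variables one at a time without increasing the conditional expectation of their total. In the end each product is at most $2r$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, we get $\pm\sum y/(4t_i)-\frac14\le\ln(2r)$. ∎

Write $\omega=w(1)=P/V$ with integers $0<P<V$, and let $K=2V^2$.

**Lemma 7.3.** *Given $B$ and a rational $z\in[-1,1]$, we can compute, in time polynomial in $B$ and the length of $z$, balanced vectors $s^1,\dots,s^K$ such that*

$$\sum_{i=1}^K\sum_{a<M}s^i_a\omega^a=z+O(\omega^M).$$

*Proof.* The greedy expansion gives integers $t_a$ with $|t_a|\le V$ and $\sum_{a<M}t_a\omega^a=z/2+O(\omega^M)$. We rebalance these digits by carries.

Set $e_{M-1}=0$ and $e_{a-1}=(t_a+Pe_a)/V$ for $a=M-1,\dots,1$. By induction, $|e_a|\le V$. Round each $e_a$ up or down to an integer $\bar e_a=e_a+\xi_a$, set $\bar e_{-1}=0$, and define the integers

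$$d_a=t_a+P\bar e_a-V\bar e_{a-1}.$$

As $P=V\omega$ and $\bar e_{M-1}=0$, we have $\sum_ad_a\omega^a=\sum_at_a\omega^a$. For $a\ge1$ we have $d_a=P\xi_a-V\xi_{a-1}$. It follows that $|d_a|\le V^2$, and this also holds for $d_0=t_0+P\bar e_0$.

Under independent unbiased rounding, the $\xi_a$ have mean zero. Apply Lemma 7.2 to the sums of $\xi_a$ and of $\xi_{a-1}$ over $a\in[X]\setminus\{0\}$, for all patterns $X$. We obtain a rounding with

$$\sum_{a\in[X]}d_a=O(L\,\ell^{j(X)})\quad\text{for every }X.$$

Next, for each $a$, take a list of $V^2+d_a$ plus signs and $V^2-d_a$ minus signs, and let $(s^1_a,\dots,s^K_a)$ be a uniformly random cyclic shift of it. Then $\sum_is^i_a=2d_a$, which gives the required expansion of $z$. Each $s^i_a$ has mean $d_a/V^2$. Apply Lemma 7.2 to the sums of $s^i_a-d_a/V^2$ over $[X]$, for all $i$ and $X$. We obtain shifts with $\sum_{a\in[X]}s^i_a=O(L\,\ell^{j(X)})$. Since $L=o(k^2)$ by (7.2), the vectors are balanced for large $B$. ∎

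**Defining the gadget.** Let $s$ be balanced, and let $D$ be a positive integer chosen below. The graph $G(s)$ has the hubs $H$ and two kinds of leaves:

- for each pattern $X$, it has $k^2\ell^{j(X)}+(-1)^{j(X)}\sum_{a\in[X]}s_a$ leaves with neighborhood $X$;
- for each hub $(i,v)$, it has $D+vm^{i-1}$ further leaves adjacent only to that hub.

The first number is nonnegative because $s$ is balanced.

**Lemma 7.4.** *There is an explicit family of ladders for $Q_1$, indexed by the sufficiently large integers $B$, with cost $O(L^{11})$, span at least $\omega^B$, and mesh at most $\omega^{B+B/L^6}$, where $L=\log B$.*

*Proof.* We evaluate (7.1) on $G(s)$. The digit $s_a$ contributes to $W(Y)$ the factor

$$\Big(\prod_{X\subseteq U_a}w(|Y\cap X|)^{(-1)^{k-|X|}}\Big)^{s_a}.$$

If $U_a\subseteq Y$, this factor is $\Gamma^{s_a}$. Otherwise, pick a hub of $U_a\setminus Y$ and pair the sets $X$ that differ only in this hub. Their contributions cancel, so the factor is $1$. There are thus three kinds of sets $Y$.

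- If $Y$ contains no $U_a$, then $W(Y)$ does not depend on $s$.
- If $Y$ strictly contains some $U_a$, then $W(Y)\le\omega^{(k+1)D}$.
- If $Y=U_a$, then $W(Y)=\beta\,\omega^{kD+a}\,\Gamma^{s_a}$. Here $\beta$ is the contribution of the terms $k^2\ell^{j(X)}$, and by symmetry it does not depend on $a$.

The terms defining $\beta$ add up to

$$\sum_j\binom kjm^{k-j}k^2\ell^j=k^2M(1+1/\ell)^k\le3k^2M,$$

so $(1-\tau)^{3k^2M}\le\beta\le1$. Let $\gamma=\lambda^k\beta(\Gamma-\Gamma^{-1})/2$. The number $\Gamma\ne1$ is a ratio of positive integers with $O(k2^k)$ bits, and $2^k\le M$. Hence $\gamma\ne0$ and $\big|\ln|\gamma|\big|=O(k^2M)$. Both $k$ and $\gamma$ can be computed in time $\mathrm{poly}(B)$.

Choose the largest $D$ such that $\mu=|\gamma|\omega^{kD}$ is at least $\omega^B$. Then $\mu<\omega^{B-k}$ and $kD=B\pm O(k^2M)$. By (7.2), we get $k^4M/2\le D\le B$. Therefore $(1+\lambda)^{|H|}\omega^D=e^{-\Omega(k^4M)}$. This quantity is $o(1)$, and is at most $|\gamma|\omega^M$. The first bound shows that $Z=1+o(1)$. The second shows that the sets strictly containing some $U_a$ contribute at most $\mu\omega^M$ to $Z$.

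Since $\Gamma^{s_a}=\frac12(\Gamma+\Gamma^{-1})+\frac12s_a(\Gamma-\Gamma^{-1})$, we conclude that

$$Z=Z_0+\operatorname{sgn}(\gamma)\,\mu\sum_{a<M}s_a\omega^a+O(\mu\omega^M),$$

where $Z_0=1+o(1)$ does not depend on $s$. Moreover $\mu\le\omega^M$, so the second-order term of $\ln(Z/Z_0)$ is also $O(\mu\omega^M)$.

For $z\in[-1,1]$, let $G_z=G(s^1)\sqcup\dots\sqcup G(s^K)$, with the vectors of Lemma 7.3. For some $g_0$ independent of $z$, we then have

$$g_1(G_z)=g_0-\operatorname{sgn}(\gamma)\frac{\mu}{Z_0}z+O(\mu\omega^M).$$

Let $z$ run through the multiples of $V^{-M}$ in $[-1,1]$, in the direction in which the linear term increases. This ladder has span $(2-o(1))\mu\ge\omega^B$ and cost $O(K|H|)=O(L^{11})$. Since $V^{-M}\le\omega^M$, its mesh is $O(\omega^{B+M-k})$. As $M\ge B/(8L^5)$, this is at most $\omega^{B+B/L^6}$ for large $B$. Each rung is computed in time $\mathrm{poly}(B)$; the numbers $Z_0$ and $g_0$ are not needed for this. ∎

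*Proof of Theorem 6.3.* Start from a large constant $B_0$, and set $B_{i+1}=B_i+\lfloor B_i/(\log B_i)^6\rfloor$ until $\omega^{B_i}\le e^{-N}$. This takes $O(\alpha_2(N)^7)$ steps, and all $B_i$ are $O(N)$. The ladders of Lemma 7.4 for these values can be composed. The result has mesh at most $e^{-N}$, cost $O(\alpha_2(N)^{18})$, and span at least $\omega^{B_0}$. A constant number of repetitions makes the span at least $1$. ∎

This completes the proof of Theorem 3.3.

## 8. Special Probabilities

We now prove Theorem 3.5, with the notation of Section 6. Choose $\varphi$ so that every $p_i$ is $\frac12$: in a block of $a$ atoms, use the probabilities $\frac a{a+1},\dots,\frac{2a-1}{2a}$. If $Q$ has $d$ atoms, this is $\varphi\equiv\frac12$. We replace the ladder by one instance that lies very close to a short threshold. It comes from a recursive form of Euler's identity $\prod_j(1+t^{2^j})=1/(1-t)$.

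**Defining the trees.** A tree with a single node has *value* $\frac12$. Any other rooted tree has value $(1+\varepsilon)/2$, where $\varepsilon$ is the product of the values of the subtrees of its root.

Fix $N$. For $k,a\ge1$ we define a tree $\mathcal T_k(a)$ and an integer $h_k(a)$. If $k=1$ or $a\ge N$, the tree is a single node and $h_k(a)=a$. Otherwise, the root has the $a$ subtrees $\mathcal T_{k-1}(h_{k-1}^{(i)}(a))$ for $0\le i<a$, and $h_k(a)=a+h_{k-1}^{(a)}(a)$.

**Claim 8.1.** *The value of $\mathcal T_k(a)$ is $\frac12(1-2^{-h_k(a)})/(1-2^{-a})$. Moreover, $h_k(a)\le\max\{a,kN\}$, and $h_k(a)\ge\min\{N,A_{k-1}(a)\}$ for $k\ge2$.*

*Proof.* We use induction on $k$. The case of a single node is clear. Otherwise, let $a'=h_{k-1}^{(a)}(a)$. The values of the subtrees telescope to $\varepsilon=2^{-a}(1-2^{-a'})/(1-2^{-a})$, so that $1+\varepsilon=(1-2^{-a-a'})/(1-2^{-a})$. The upper bound follows from $a<N$ and $a'\le(k-1)N$. For the lower bound, we have $h_2(a)=2a$, and for $k\ge3$ we have $a'\ge\min\{N,A_{k-2}^{(a)}(1)\}$. ∎

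Let $r=\alpha_d(N)$, and take the $r$ trees $\mathcal T_d(h_d^{(i)}(1))$ for $0\le i<r$. They have $\mathrm{poly}(N)$ nodes, since each node has fewer than $N$ children. By the claim, the product of their values is $2^{1-r}(1-2^{-a})$ for some $N\le a\le dN$.

We realize each tree $\mathcal T_k$ as an instance of $Q^{[k]}$. An inner node becomes the lift of the disjoint union of its subtrees. A single node becomes one match if $k=1$, and the lift of $cN$ disjoint matches of $Q^{[k-1]}$ if $k>1$. Only the last case introduces an error, of at most $(1-2^{-d})^{cN}$, and the errors at most add up. For a large constant $c$, the disjoint union $I$ of the $r$ instances therefore satisfies

$$f(I)=2^{1-r}(1-\delta),\qquad2^{-a-1}\le\delta\le2^{1-a}.$$

The number $\delta$ can be computed exactly in polynomial time.

**Completing the reduction.** Take $\pi<1$ as in Proposition 5.3, and let $\theta=1-(1-\pi)2^{1-r}$. This threshold has $r+O(1)$ bits. For an instance $S$ of $Q_1$, we have $\Pr(Q,I\sqcup S^Q)>\theta$ if and only if

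$$f_1(S)<\varepsilon^*,\qquad\text{where }\varepsilon^*=\frac{(1-\pi)\delta}{\pi(1-\delta)}.$$

Thus the oracle compares $g_1(S)$ with the known number $u^*=-\ln\varepsilon^*=\Theta(N)$.

Given $J$, choose $L$ as in Proposition 5.3, and at least a large constant. Take a star ladder $S_0,\dots,S_T$ with span at least $3L$, mesh at most $e^{-L}$, and cost $O(L^2)$. Choose $N=O(L^2)$ so that $u^*\ge g_1(S_0)+2L$. Add the same number of disjoint edges to all rungs, so that $u^*-2L\le g_1(S_0)\le u^*-L$. Then $J\sqcup S_0$ has weight below $u^*$, and $J\sqcup S_T$ has weight above it.

Binary search finds $j$ with $|g_1(J)+g_1(S_j)-u^*|\le e^{-L}$. Rounding $\varepsilon^*/f_1(S_j)$ gives $f_1(J)$, as before. After padding to $n\ge N$ facts, the threshold has $O(\alpha_d(n))$ bits. This proves Theorem 3.5. ∎

## 9. Concluding Remarks

For connected shielded CQs without self-joins, the hardness theorem of [AK22] holds already for a very slowly growing number of leading bits. The depth of the query determines this number to within one Ackermann level. It determines it up to a constant factor, for all relation probabilities, when a longest chain starts with a crossing pair.

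One case remains open. If no longest chain starts with a crossing pair, we prove hardness with $O(\alpha_d(n))$ bits only for special probabilities, and with $O(\alpha_{d-1}(n))$ bits in general. We do not know whether the true level can depend on the probabilities, which would contrast with the dichotomy for the exact value. We have also not treated disconnected queries, deterministic relations, or self-joins.
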